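\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Permutations of sublogarithmic length determine transfer entropy rate for almost all bivariate finite-alphabet stationary Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textit{Symbolic transfer entropy} quantifies the influence of one time series on another from the orderings of $L$ consecutive values. Haruna and Nakajima showed that it recovers the \textit{transfer entropy rate} of a finite-alphabet stationary ergodic Markov process as $L\to\infty$. We ask how large $L$ must be for the joint distribution of the orderings to determine that rate exactly. Consider a stationary Markov process with two observed components on $n\geq4$ and $m\geq3$ letters and an unobserved component on $q\geq1$ letters. For almost every transition matrix, the threshold is asymptotic to
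\[
\frac{2\log N}{\log\min(n,\log N)+\log\min(m,\log N)}
\]
as $N=nmq\to\infty$. Above it, the orderings determine the whole law of the observed pair. Below it, they fail to determine the rate even locally. For $n=m$ and $q=1$ the threshold is asymptotic to $2\log n/\log\log n$, although no word shorter than $n$ can be recovered from its ordering. The lower bound comes from a more general fact: no $N^2/1024$ rational functions of the transition matrix determine the transfer entropy rate.
\end{abstract}

\section{\label{sec1}Introduction}
The \textit{transfer entropy} of Schreiber \cite{Schreiber} is a standard tool for deciding which parts of a complex system drive which others. In applications it is often combined with the method of Bandt and Pompe \cite{BP}, which replaces a block of $L$ observations by the permutation that sorts it. This gives the \textit{symbolic transfer entropy} \cite{SL} and the \textit{transfer entropy on rank vectors} \cite{Kugiumtzis}.

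The theory supporting this replacement concerns the limit $L\to\infty$. For finite alphabets, the permutation entropy rate equals the entropy rate \cite{AKK}. Haruna and Nakajima proved the corresponding equality for the transfer entropy rate, first for stationary ergodic Markov processes \cite{HN} and then for hidden Markov processes with ergodic internal chains \cite{HNhmm}. Their proofs rest on a duality between words and permutations \cite{HNdual}, by which a typical long word can be recovered from its permutation. On an alphabet of $n$ letters, however, no word of length less than $n$ can be recovered in this way. For finely digitized data, this is far beyond the lengths in use.

In this paper, we ask at which finite length the distribution of permutations begins to determine the transfer entropy rate. We find the threshold to first order in the limit of many states, for almost every transition matrix on a given state space. We allow an unobserved component, and we require the two observed alphabets to have at least four and three letters, respectively. For a bivariate Markov process with $n$ letters in each component, the threshold is $(2+o(1))\log n/\log\log n$. Our explicit bounds place it between $7$ and $14$ for $n=2^8$, and between $12$ and $20$ for $n=2^{16}$. All of these statements concern exact distributions.

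The closest results that we know are on hidden Markov models whose output letters are observed directly. Following \cite{AMR,HGKD}, Sharan et al.\ \cite{SKLV} showed that a generic model with $K$ states and $d$ letters is identified by words of length $2\lceil\log_dK\rceil+1$. These results do not apply to permutations, which are not functions of single letters. We borrow two ideas from that literature. One is the rank factorization of a matrix indexed by pasts and futures (see \cite{IAK,HGKD}). The other is to certify a generic rank by one deterministic example. The work in our upper bound is to build an example that can be decoded from orderings, and then to recover the letters from the factorization.

For the lower bound, counting parameters shows only that short permutations do not determine the whole process. They might still determine the single number of interest. We exclude this by combining the analyticity theorem of Han and Marcus \cite{HM} with a large family of processes whose transfer entropy rate can be computed exactly.

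Section \ref{sec2} fixes the setting. Section \ref{sec3} states and proves the threshold theorem. Section \ref{sec4} treats explicit lengths, one-way coupling and exceptional processes, and Section \ref{sec5} discusses what remains open.

\section{\label{sec2}Definitions and Preliminaries}
Logarithms are to base $2$. Put $A_n=\{1,\dots,n\}$ and write $x_i^j=(x_i,\dots,x_j)$. Fix $n,m\geq2$ and $q\geq1$, and let
\[
S=A_n\times A_m\times A_q,\qquad N=|S|=nmq.
\]
We consider stationary Markov processes $Z_i=(X_i,Y_i,U_i)$ on $S$, whose third component is never observed. Thus $(\mathbf X,\mathbf Y)$ is a Markov process if $q=1$, and a hidden Markov process in general. As in \cite{HN}, the \textit{transfer entropy rate} from $\mathbf Y$ to $\mathbf X$ is
\[
t(\mathbf X|\mathbf Y)=h(\mathbf X)-h(\mathbf X|\mathbf Y),\qquad
h(\mathbf X|\mathbf Y)=\lim_{L\to\infty}H(X_{L+1}|X_1^L,Y_1^L),
\]
where $h(\mathbf X)$ is the entropy rate of $\mathbf X$.

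Let $\Theta$ be the set of stochastic matrices on $S$ with positive entries. It is an open convex subset of an affine space of dimension $N(N-1)$, and ``almost every'' refers to Lebesgue measure on that space. Each $P\in\Theta$ has a unique stationary distribution $\nu$, which is a rational function of $P$. We write $t(P)$ for the transfer entropy rate of the resulting process. We will use repeatedly that a real analytic function on a connected open set vanishes either identically or only on a null set.

The \textit{permutation type} of a word $x_1^L$ is the permutation that sorts its letters increasingly, with equal letters kept in their order of occurrence. Knowing the type is the same as knowing
\begin{equation}
\text{for all } i<j,\ \text{whether } x_i\leq x_j.
\label{eq:comp}
\end{equation}
In particular, the type of a word determines the types of its subwords. For $s_1^L\in S^L$, let $\Pi(s_1^L)$ be the pair of types of its first two components. We denote the distribution of $\Pi(Z_1^L)$ by $p^*_L$. Both permutation analogues of the transfer entropy mentioned above are computed from these distributions.

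We say that \textit{length $L$ suffices at $P\in\Theta$} if every stationary Markov process on $S$ with the same $p_L^*$ as $P$ gives the same law of $(\mathbf X,\mathbf Y)$. No positivity or genericity is required of the competing process. If length $L$ suffices, then so does every greater length, and $p_L^*$ determines the transfer entropy rates in both directions.

\section{\label{sec3}Main Result}
Our aim is the following theorem.

\begin{theorem}
For every $\epsilon\in(0,1)$ there is $N_0$ with the following property. Let $n\geq4$, $m\geq3$, $q\geq1$ and $N=nmq\geq N_0$, and put
\[
\Lambda=\frac{2\log N}{\log\min(n,\log N)+\log\min(m,\log N)}.
\]
\begin{itemize}
\item[(i)] If $L\geq(1+\epsilon)\Lambda$, then length $L$ suffices at almost every $P\in\Theta$.
\item[(ii)] If $L\leq(1-\epsilon)\Lambda$, then for almost every $P\in\Theta$ there are $P'\in\Theta$ arbitrarily close to $P$ with the same $p_L^*$ and with $t(P')\neq t(P)$.
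\end{itemize}
\label{thm1}
\end{theorem}

The threshold is not monotone in the alphabet sizes. For $q=1$ and $n\to\infty$, it is asymptotic to $2\log n/\log\log n$ both when $m$ is fixed and when $m=n$. When $m=\lceil\log n\rceil$, it is half as large.

We prepare three lemmas for part (i). Fix $k\geq1$. For pairs $\alpha,\beta$ of permutations of length $k$ and for $s\in S$, put
\[
F(\alpha,s)=\Pr\{\Pi(Z_1^k)=\alpha,\ Z_k=s\},\qquad
G(s,\beta)=\Pr\{\Pi(Z_1^k)=\beta\mid Z_1=s\}.
\]
Let $P_{a,b}$ be the square block of $P$ whose rows have first coordinate $a$ and whose columns have first coordinate $b$. Define $P^{a,b}$ in the same way using the second coordinate. We call $P$ \textit{$k$-regular} if $F$ and $G$ have rank $N$ and all blocks $P_{a,b}$ and $P^{a,b}$ with $|a-b|=1$ are invertible.

\begin{lemma}
If $P\in\Theta$ is $k$-regular, then length $2k+2$ suffices at $P$.
\label{lem1}
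\end{lemma}

\textit{Proof.}
Let $1\leq j\leq4$, and let $E\subseteq S^j$ be a set whose membership depends only on $\Pi$. Put
\[
M_E(s,s')=\Pr\{Z_1^j\in E,\ Z_j=s'\mid Z_1=s\}.
\]
By the Markov property,
\[
(FM_EG)(\alpha,\beta)=\Pr\{\Pi(Z_1^k)=\alpha,\ Z_k^{k+j-1}\in E,\ \Pi(Z_{k+j-1}^{2k+j-2})=\beta\}.
\]
Hence $p^*_{2k+2}$ determines $FM_EG$.

Take a second stationary Markov process on $S$ with the same $p^*_{2k+2}$, and mark its quantities by primes. The choice $E=S$ gives $FG=F'G'$, and this matrix has rank $N$. So $F$ and $F'$ have the same column space, and there is an invertible $N\times N$ matrix $C$ with $F'=FC$ and $G'=C^{-1}G$. Cancelling $F$ and $G$ in $FM_EG=F'M'_EG'$ gives
\begin{equation}
M'_E=C^{-1}M_EC
\label{eq:sim}
\end{equation}
for every $E$ as above. Now $M_{S^2}=P$, the rows of $F$ add up to $\nu$, and the columns of $G$ add up to the all-ones vector $\mathbf 1$. Therefore
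\begin{equation}
P'=C^{-1}PC,\qquad \nu'=\nu C,\qquad C\mathbf 1=\mathbf 1.
\label{eq:conj}
\end{equation}

It remains to show that $C$ respects the letters. Let $M_\downarrow$ and $M_\uparrow$ be the matrices of the events
\[
x_1>x_2\qquad\text{and}\qquad x_1\leq x_3<x_2\leq x_4,
\]
which depend only on $\Pi$ by (\ref{eq:comp}). Divide these matrices into blocks according to the first coordinate. The $(a,b)$ block of $M_\downarrow$ vanishes unless $a>b$, and its $(a+1,a)$ block is $P_{a+1,a}$. The $(a,b)$ block of $M_\uparrow$ vanishes unless $a<b$. The only word from $a$ to $a+1$ in the second event is $(a,a+1,a,a+1)$, so the $(a,a+1)$ block of $M_\uparrow$ is $P_{a,a+1}P_{a+1,a}P_{a,a+1}$.

Let $V_a\subseteq\mathbb R^S$ be the space of column vectors supported on states with first coordinate $a$. The triangular shapes give
\begin{equation}
\operatorname{im}M_\downarrow^i\subseteq\bigoplus_{a>i}V_a,\qquad
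\operatorname{im}M_\uparrow^i\subseteq\bigoplus_{a\leq n-i}V_a\qquad(0\leq i<n).
\label{eq:flag}
\end{equation}
Both inclusions are equalities, because the blocks next to the diagonal are invertible. The primed matrices also satisfy (\ref{eq:flag}). They have the same ranks by (\ref{eq:sim}), so equality holds for them too. Thus $C$ preserves every subspace in (\ref{eq:flag}), and hence preserves
\[
V_a=\operatorname{im}M_\downarrow^{a-1}\cap\operatorname{im}M_\uparrow^{n-a}.
\]
The same argument applies to the second coordinate. Consequently, for each $o\in A_n\times A_m$, the matrix $C$ commutes with the diagonal projection $\Delta_o$ onto $\{o\}\times A_q$. The probability that $(\mathbf X,\mathbf Y)$ begins with $o_1^L$ is
\[
\nu\Delta_{o_1}P\Delta_{o_2}\cdots P\Delta_{o_L}\mathbf 1,
\]
and by (\ref{eq:conj}) it is the same for the two processes.

\hfill $\Box$\\

We call a map $T:S\to S$ \textit{$k$-separating} if $s\mapsto\Pi(s,Ts,\dots,T^{k-1}s)$ is injective.

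\begin{lemma}
If a $k$-separating map exists, then almost every $P\in\Theta$ is $k$-regular.
\label{lem2}
\end{lemma}

\textit{Proof.}
The entries of $G$ are polynomials in $P$. At the zero-one transition matrix of a $k$-separating map, the rows of $G$ are distinct unit vectors. That matrix lies in the closure of $\Theta$, so some $N\times N$ minor $g(P)$ of $G$ is not identically zero on $\Theta$.

For $F$, we reverse time and the orders of both alphabets. Put $\overline{(x,y,u)}=(n+1-x,m+1-y,u)$. By (\ref{eq:comp}), the pairs $\Pi(s_1,\dots,s_k)$ and $\Pi(\overline s_k,\dots,\overline s_1)$ determine each other. The reversed process has transition matrix
\[
\widetilde P(\overline s,\overline{s'})=\nu(s')P(s',s)/\nu(s).
\]
Thus $F$ is the transpose of the matrix $G$ belonging to $\widetilde P$, up to relabeling and multiplication of the columns by the positive numbers $\nu(s)$. So $F$ has rank $N$ whenever $g(\widetilde P)\neq0$. The map $P\mapsto\widetilde P$ is an analytic involution of $\Theta$, so $g(\widetilde P)$ is a nonzero analytic function of $P$.

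Finally, the determinant of each block $P_{a,b}$ or $P^{a,b}$ is a nonzero polynomial on $\Theta$. All these functions are simultaneously nonzero almost everywhere.

\hfill $\Box$\\

In the next construction, an orbit first visits a sequence of coarse cells that encodes its starting point. It then descends through the endpoints of the cells, which makes the code readable from comparisons.

\begin{lemma}
Let $3\leq d\leq n$ and $3\leq d'\leq m$ be integers. Then a $k$-separating map exists for
\[
k=\left\lceil\frac{\log N}{\log(dd')}\right\rceil+\max(d,d')+1.
\]
\label{lem3}
\end{lemma}

\textit{Proof.}
Put $e=\lceil\log N/\log(dd')\rceil$ and $f=\max(d,d')$. Divide $A_n$ into consecutive intervals $I_1<\dots<I_d$ whose sizes differ by at most one. Divide $A_m$ into $J_1<\dots<J_{d'}$ in the same way. We call the sets $I_i\times J_j\times A_q$ \textit{cells}. Each has between $b$ and $4b$ states, where $b=\lfloor n/d\rfloor\lfloor m/d'\rfloor q$. The states
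\[
c_i=(\max I_{\min(i,d)},\ \max J_{\min(i,d')},\ 1),\qquad 1\leq i\leq f,
\]
lie in distinct cells. Put $Tc_1=c_1$ and $Tc_i=c_{i-1}$ for $i>1$.

Arrange all the other states in a tree with root $c_f$, as follows. Process the nodes in breadth-first order, and give each node one child from every cell that still contains an unused state. The states $c_i$ count as used from the start. Let $T$ send each child to its parent.

We first bound the depth. Let $R_j$ be the number of nodes of depth at most $j$, so that $R_0=1$. A cell with $a$ initially unused states contributes $\min(a,R_j)$ nodes of depth between $1$ and $j+1$, and always $a\geq b-1$. Hence $R_j<b$ implies $R_{j+1}\geq dd'R_j$. Since $(dd')^{e-1}\geq N/(dd')\geq b$, we obtain $R_{e-1}\geq b$. At least $dd'-f\geq4$ cells contain no $c_i$, so $R_e\geq4b$. Every cell is therefore exhausted by depth $e+1$. It follows that each word $(s,Ts,\dots,T^{k-1}s)$ contains $c_1$.

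We now recover $s$ from the types of this word. The first coordinate decreases strictly in the step $c_2\to c_1$ and is constant afterwards. So its last descent gives the first position $\tau$ of $c_1$, with $\tau=1$ if there is no descent. If $\tau\leq f$, then $s=c_\tau$. Otherwise $c_i$ occupies position $\tau-i+1$ for each $i$. For a state $(x,y,u)$ that precedes these positions, (\ref{eq:comp}) tells us whether $x\leq\max I_i$ and whether $y\leq\max J_j$, for all $i$ and $j$. We therefore know the cell of every state on the path from $s$ to the root. The children of a node lie in distinct cells, so we can follow this path back from the root to $s$.

\hfill $\Box$\\

Part (ii) of Theorem \ref{thm1} will follow from a statement that does not involve permutations. It applies to the distribution of any symbolization of a finite window of the process.

\begin{theorem}
Let $n\geq4$, $m\geq3$ and $q\geq1$. Let $f_1,\dots,f_J$ be rational functions without poles on $\Theta$, where $J\leq N^2/1024$. Then for almost every $P\in\Theta$ there are $P'\in\Theta$ arbitrarily close to $P$ such that $f_j(P')=f_j(P)$ for all $j$ and $t(P')\neq t(P)$.
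\label{thm2}
\end{theorem}

Its proof needs two more lemmas. The first is essentially due to Han and Marcus.

\begin{lemma}
The function $t$ is real analytic on $\Theta$.
\label{lem4}
\end{lemma}

\textit{Proof.}
By Theorem 1.1 of \cite{HM}, the entropy rate of a function of a Markov chain is analytic at every positive transition matrix. This covers $h(\mathbf X)$. If $q=1$, then $h(\mathbf X|\mathbf Y)=H(X_2|X_1,Y_1)$, which is plainly analytic.

For general $q$ we use estimates (4.9), (4.15) and (4.19) of \cite{HM}, applied to $O_i=(X_i,Y_i)$. They give, for each $P_0\in\Theta$, a complex neighborhood and constants $\rho<1<\sigma$ with $\rho\sigma<1$ such that the following holds. The functions $p(o_{L+1}|o_1^L)$ are holomorphic and uniformly bounded on that neighborhood, and uniformly on it
\[
|p(o_{L+1}|o_1^L)-p(o_{L+1}|o_2^L)|=O(\rho^L),\qquad \sum_{o_1^L}|p(o_1^L)|=O(\sigma^L).
\]
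Summing over $y_{L+1}$ shows that $p(x_{L+1}|o_1^L)$ is also uniformly bounded and satisfies the first estimate. At $P_0$ it is at least the smallest entry of $P_0$. By Cauchy's estimate, its real part has a uniform positive lower bound on a smaller neighborhood. There the functions
\[
-\sum_{o_1^{L+1}}p(o_1^{L+1})\log p(x_{L+1}|o_1^L)
\]
are holomorphic, and by stationarity consecutive ones differ by $O((\rho\sigma)^L)$. Their uniform limit is a holomorphic extension of $h(\mathbf X|\mathbf Y)$.

\hfill $\Box$\\

Put $\psi(s)=(1+s)\log(1+s)+(1-s)\log(1-s)$ for $|s|<1$.

\begin{lemma}
Let $n\geq4$ and $m\geq3$. There are $D>N^2/1024$ and an injective affine map $z\mapsto P_z$ from $\mathbb R^D$ into the affine hull of $\Theta$, with $P_0\in\Theta$, such that for $z$ near $0$
\begin{equation}
t(P_z)=c_0+c_1\sum_v\psi(\kappa z_v).
\label{eq:family}
\end{equation}
Here $v$ runs over the $D$ coordinates, and $c_0$, $c_1\neq0$ and $\kappa>0$ are constants.
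\label{lem5}
\end{lemma}

\textit{Proof.}
We give one construction and then use it in two ways. Its data are a finite alphabet $\mathcal O$, a subset $B\subseteq\mathcal O$, an integer $r\geq3$, and two nonzero functions $\chi,\chi':\mathcal O\to\{0,\pm1\}$. We require that both functions have sum zero, that $\chi$ vanishes on $B$, and that $\chi'$ vanishes outside $B$. Fix a two-element set $B_0\subseteq B$. Let $\ell\geq0$ be the largest integer with $2^{\ell+2}-1\leq r$, so that $2^\ell>r/8$. The coordinates $z_v$ are indexed by the words $v\in B_0^\ell\times B^2\times B_0^\ell$. Their number is
\begin{equation}
D=4^\ell|B|^2>(r|B|/8)^2.
\label{eq:D}
\end{equation}
For all other words $v$ we put $z_v=0$.

Let $\Gamma$ consist of a symbol $0$ and two symbols $[w]$ and $\langle w\rangle$ for every word $w$ over $B_0$ of length at most $\ell$, including the empty word. Then $|\Gamma|=2^{\ell+2}-1\leq r$. So we can choose real functions $u_\gamma$ on $A_r$, for $\gamma\in\Gamma$, that are orthonormal for the uniform distribution and have $u_0=1$. Fix $\delta>0$. For $a,a'\in\mathcal O$, define the $\Gamma\times\Gamma$ matrix $W=W(a,a')$ by
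\begin{gather*}
W_{0,0}=1,\qquad W_{0,[\emptyset]}=\delta\chi(a),\qquad W_{\langle\emptyset\rangle,0}=\delta\chi'(a'),\\
W_{[w],[wa]}=\delta\quad(|w|<\ell,\ a\in B_0),\qquad
W_{\langle a'w\rangle,\langle w\rangle}=\delta\quad(|w|<\ell,\ a'\in B_0),\\
W_{[w],\langle w'\rangle}=z_{waa'w'}\quad(|w|=|w'|=\ell),
\end{gather*}
with all other entries zero. On $\mathcal O\times A_r$ put
\[
Q_z((a,j),(a',j'))=\frac1{|\mathcal O|r}\sum_{\gamma,\gamma'}u_\gamma(j)W_{\gamma,\gamma'}(a,a')u_{\gamma'}(j').
\]
This is affine in $z$, and injective by orthonormality. We take $\delta$ small enough that $Q_0$ is positive. Summation over $j'$ and over $j$ gives, respectively,
\begin{equation}
\sum_{j'}Q_z=\frac{1+\delta u_{\langle\emptyset\rangle}(j)\chi'(a')}{|\mathcal O|},\qquad
\sum_jQ_z=\frac{1+\delta\chi(a)u_{[\emptyset]}(j')}{|\mathcal O|}.
\label{eq:sums}
\end{equation}
Hence, for small $z$, the matrix $Q_z$ is positive and doubly stochastic, and its stationary distribution is uniform.

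Let $\mathbf O$ be the first component of the stationary chain. By orthonormality,
\[
p(o_1^L)=|\mathcal O|^{-L}\bigl(W(o_1,o_2)\cdots W(o_{L-1},o_L)\bigr)_{0,0}.
\]
Expand this entry as a sum over paths in $\Gamma$. An excursion from $0$ appends $\ell$ letters to $[\emptyset]$, jumps to some $\langle w'\rangle$, deletes the $\ell$ letters of $w'$, and returns to $0$. It covers a window of $K=2\ell+4$ letters. If that window is the word $ava'$, the total weight of such excursions is
\[
\omega(ava')=\kappa\chi(a)z_v\chi'(a'),\qquad\kappa=\delta^{2\ell+2}.
\]
A window of nonzero weight has its first letter outside $B$ and all its other letters in $B$. Distinct windows of nonzero weight are therefore disjoint, and the sum over paths factors as
\begin{equation}
p(o_1^L)=|\mathcal O|^{-L}\prod_{i=1}^{L-K+1}\bigl(1+\omega(o_i^{i+K-1})\bigr).
\label{eq:product}
\end{equation}
In particular, each window of length $K$ has distribution $|\mathcal O|^{-K}(1+\omega)$. Also, $\chi(a)\chi'(a')$ takes the values $1$ and $-1$ equally often. Taking the expected logarithm in (\ref{eq:product}), we obtain
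\begin{equation}
h(\mathbf O)=\log|\mathcal O|-c\sum_v\psi(\kappa z_v)
\label{eq:hO}
\end{equation}
for a constant $c>0$.

Suppose first that $q\leq2$. Take $\mathcal O=A_n$, $B=\{3,\dots,n\}$ and $r=m$. Let $\chi(1)=\chi'(3)=1$ and $\chi(2)=\chi'(4)=-1$, with all other values zero. Let $(\mathbf X,\mathbf Y)$ be the chain $Q_z$, and let $\mathbf U$ be an independent uniform i.i.d.\ process. This defines $P_z$. By the first formula in (\ref{eq:sums}), $h(\mathbf X|\mathbf Y)=H(X_2|X_1,Y_1)$ does not depend on $z$. Since $\mathbf X=\mathbf O$, equation (\ref{eq:hO}) gives (\ref{eq:family}).

Suppose next that $q\geq3$. Take $\mathcal O=A_n\times A_m$, $B=\{3,\dots,n\}\times A_m$, $r=q$ and $P_z=Q_z$. Let $\chi(1,1)=1$ and $\chi(1,2)=-1$, and let $\chi'(3,y)=1$ and $\chi'(4,y)=-1$ for every $y$, with all other values zero. For fixed $x_1^L$, only windows that start with $x=1$ and continue with letters $x\geq3$ can contribute to (\ref{eq:product}). These windows are disjoint, and averaging over the first $y$ of each replaces its factor by $1$. Thus $\mathbf X$ is uniform i.i.d.\ and $h(\mathbf X)=\log n$. Moreover, (\ref{eq:product}) does not depend on $y_L$, so $h(\mathbf O)=h(\mathbf X|\mathbf Y)+\log m$. Hence $t(P_z)=\log(nm)-h(\mathbf O)$, and (\ref{eq:family}) follows again.

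In both cases $r|B|\geq N/4$, so (\ref{eq:D}) gives $D>N^2/1024$.

\hfill $\Box$\\

\textit{Proof of Theorem \ref{thm2}.}
Choose affine coordinates $(z,\xi)$ on $\Theta$ in which the matrix $P_z$ of Lemma \ref{lem5} is $(z,0)$. Consider the linear system
\[
\sum_v b_v\frac{\partial f_j}{\partial z_v}=0,\qquad 1\leq j\leq J,
\]
over the field of rational functions. It has more unknowns than equations. After clearing denominators, it has a nonzero polynomial solution $b=(b_v(z,\xi))$. Every $f_j$ is constant along the integral curves of the vector field $\mathcal V=\sum_vb_v\,\partial/\partial z_v$.

We claim that $\mathcal Vt$ is not identically zero. Suppose that it is, and choose $\xi_0$ with $b(\cdot,\xi_0)\not\equiv0$. Write
\[
b(z,\eta\xi_0)=\eta^i\bigl(b^0(z)+O(\eta)\bigr),
\]
where $i\geq0$ and $b^0$ is a nonzero vector of polynomials. Divide $(\mathcal Vt)(z,\eta\xi_0)=0$ by $\eta^i$ and let $\eta\to0$. By Lemmas \ref{lem4} and \ref{lem5},
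\begin{equation}
\sum_vb^0_v(z)\log\frac{1+\kappa z_v}{1-\kappa z_v}=0
\label{eq:logs}
\end{equation}
for $z$ near $0$. By analytic continuation, (\ref{eq:logs}) holds on the whole cube $|z_v|<1/\kappa$. Pick $v$ with $b_v^0\neq0$, and fix the other coordinates in the cube so that $b^0_v$ remains a nonzero polynomial in $z_v$. Then (\ref{eq:logs}) expresses $\log\frac{1+\kappa z_v}{1-\kappa z_v}$ as a rational function of $z_v$. This is impossible, since it diverges logarithmically as $z_v\to1/\kappa$. The claim follows.

By Lemma \ref{lem4}, $\mathcal Vt$ is analytic on $\Theta$, so it is nonzero at almost every $P$. The integral curve through such a $P$ stays in $\Theta$ for a short time. Along it every $f_j$ is constant, while $t$ has nonzero derivative at $P$.

\hfill $\Box$\\

\textit{Proof of Theorem \ref{thm1}.}
Let $\lambda$ be the denominator of $\Lambda$. For large $N$ we have $2<\lambda\leq2\log\log N$, and therefore
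\[
\frac{\log N}{\log\log N}\leq\Lambda\leq\log N.
\]

For (i), put $d_0=\lfloor\log N/(\log\log N)^2\rfloor$, $d=\min(n,d_0)$ and $d'=\min(m,d_0)$. Then $d,d'\geq3$ for large $N$. We have $d_0=o(\Lambda)$ and $\log d_0\sim\log\log N$. The latter gives $\log(dd')=(1+o(1))\lambda$, uniformly in $n$, $m$ and $q$. The integer $k$ of Lemma \ref{lem3} thus satisfies $2k+2=(1+o(1))\Lambda$. Lemmas \ref{lem1} and \ref{lem2} now give (i).

For (ii), note that words in $A_n^L$ have at most $\min(n^L,L!)\leq\min(n,L)^L$ types. Since $L\leq(1-\epsilon)\Lambda\leq\log N$, the number of nonzero entries of $p_L^*$ is at most
\[
2^{\lambda L}\leq N^{2(1-\epsilon)}\leq N^2/1024
\]
for large $N$. These entries are rational functions of $P$ without poles on $\Theta$, so Theorem \ref{thm2} applies.

\hfill $\Box$\\

\section{\label{sec4}On one-way coupling and exceptional processes}
In this section $q=1$, as in \cite{HN}. Processes with one-way coupling form a null subset of $\Theta$, so Theorem \ref{thm1} says nothing about them. Yet these are the processes that one wants to recognize when asking for the direction of information flow. A second separating map covers them and gives a simple explicit length. It is built from the overlap graph of permutations studied by Chung, Diaconis and Graham \cite{CDG}.

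\begin{proposition}
Let $q=1$, $n,m\geq2$ and $k!\geq\max(n,m)$. Let $\theta\mapsto P_\theta\in\Theta$ be real analytic on a connected open subset of a Euclidean space. Assume that its image contains $Q\otimes R$ for all positive stochastic matrices $Q$ on $A_n$ and $R$ on $A_m$. Then length $2k+2$ suffices at $P_\theta$ for almost every $\theta$.
\label{pro1}
\end{proposition}

\textit{Proof.}
We first construct $T_n:A_n\to A_n$ whose $n$ orbit words of length $k$ have distinct types. If $n\leq k$, a cyclic permutation works, because the initial letter is its own rank among the first $n$ letters.

If $k<n\leq k!$, we start with a cycle $T$ on $k$ real numbers and add one point at a time. We maintain two properties: each orbit word of length $k$ has distinct entries, and different orbit words have different types. Say that $\pi$ \textit{precedes} $\pi'$ if they are the types of the first $k$ and the last $k$ entries of some word of $k+1$ distinct numbers. Concatenating two words on disjoint sets of numbers shows that any type is joined to any other by a chain of such steps. So, while fewer than $k!$ types are in use, some unused type $\pi$ precedes the type of an existing orbit word $(w,Tw,\dots,T^{k-1}w)$. Choose a new real number $v$ such that $(v,w,\dots,T^{k-2}w)$ has type $\pi$, and put $Tv=w$. Both properties are preserved. We stop at $n$ points and relabel them in increasing order.

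The map $T_n\times T_m$ is $k$-separating. Its transition matrix is a limit of positive products $Q\otimes R$. So the corresponding minor $g$ in the proof of Lemma \ref{lem2} is nonzero at some positive product. The involution $P\mapsto\widetilde P$ preserves the set of positive products, so the same is true of $g(\widetilde P)$. The required blocks of $Q\otimes R$ are invertible when $Q$ and $R$ are. Each of these finitely many conditions is thus the nonvanishing of a nonzero analytic function of $\theta$. Hence $P_\theta$ is $k$-regular for almost every $\theta$, and Lemma \ref{lem1} applies.

\hfill $\Box$\\

Proposition \ref{pro1} applies to the family
\[
p(x_2,y_2|x_1,y_1)=p(x_2|x_1)\,p(y_2|x_1,y_1,x_2),
\]
on which $t(\mathbf X|\mathbf Y)=0$. For almost every member of this family, $p^*_{2k+2}$ therefore certifies the absence of flow from $\mathbf Y$ to $\mathbf X$ among all stationary Markov processes on $S$.

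It also applies to $\Theta$ itself. Combine this with Theorem \ref{thm2} and the bound $(L!)^2$ on the number of pairs of types. For $n=m\geq4$, the least length $L$ at which $p_L^*$ determines $t$ at almost every $P$ then satisfies
\[
L!>n^2/32,\qquad L\leq2\min\{k:k!\geq n\}+2.
\]
This gives the numerical ranges in Section \ref{sec1}.

Finally, we consider statements for every process. Part (i) below is a direct consequence of the duality in \cite{HNdual}. Part (ii) shows that the short lengths found above do not work for all ergodic Markov processes.

\begin{proposition}
Let $q=1$ and $n,m\geq3$.
\begin{itemize}
\item[(i)] Length $\max(n,m)+2$ suffices at every $P\in\Theta$.
\item[(ii)] There are two stationary ergodic Markov processes on $S$ with different transfer entropy rates and the same $p_L^*$ for all $L\leq(n-2)(m-2)+2$.
\end{itemize}
\label{pro2}
\end{proposition}

\textit{Proof.}
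(i) Take a word $w$ over $S$ of length $\max(n,m)$ whose two components begin with $n,n-1,\dots,1$ and $m,m-1,\dots,1$. Any extension of $w$ is the only word with its pair of types. Indeed, the initial descents force the initial letters, and comparisons with those letters force all later ones. So $p^*_{\max(n,m)+2}$ determines $P(s,s')=p(wss')/p(ws)$.

(ii) Consider a periodic chain that visits the states of $A_{n-2}\times A_{m-2}$ in a fixed order, then $(1,m-1+a)$, then $(n-1+b,1)$, and then starts again. Its period is $\tau=(n-2)(m-2)+2$. In each period $a$ is a fresh fair bit. In the first process $b=a$, and in the second $b$ is another fresh fair bit. Both have $h(\mathbf X)=1/\tau$, while $h(\mathbf X|\mathbf Y)$ is $0$ for the first and $1/\tau$ for the second. In a window of length at most $\tau$, each component contains at most one letter that depends on these bits, and that letter is its strict maximum. The types therefore depend only on the phase, which is uniform in both processes.

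\hfill $\Box$\\

\section{\label{sec5}Concluding Remarks}
For almost every transition matrix, the limit $L\to\infty$ in \cite{HN,HNhmm} is not needed to determine the transfer entropy rate. The usual formula, however, need not be close to that rate at the threshold length. The transfer entropy on rank vectors computed from $p_L^*$ is at most $\log L$, since the newest rank takes at most $L$ values. For $n=m$ and $q=1$, the rate $t$ is close to $\log n$ on an open subset of $\Theta$, where $\mathbf X$ nearly copies an almost uniform i.i.d.\ process $\mathbf Y$ with delay one.

We have not bounded the conditioning of the matrices $F$ and $G$, so we make no claim about the amount of data needed to estimate $t$ from short permutations. Two questions about exact distributions also remain open. The first is the second-order term in Theorem \ref{thm1}. Our reconstruction ignores comparisons between the past block and the future block, and using them may shorten the length. The second is the least length that works for every positive transition matrix. For $n=m$ and $q=1$, it lies between $(2+o(1))\log n/\log\log n$ and $n+2$.

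\end{document}
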